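\documentclass{amsart}

\usepackage[shortlabels]{enumitem}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\spn}[1]{\langle #1 \rangle}

\title{Regular Matroids Have Quadratic Extension Complexity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that the independence polytope of a regular matroid with $n$ elements and rank $r$ has extension complexity $O(rn)$. Aprile and Fiorini~\cite{AF} obtained the first polynomial bound, $O(n^6)$, and Aprile~\cite{Aprile26} recently reached $O(rn)$ by building on their results. Our proof uses neither paper. It enlarges the slack matrix by letting whole triangles take part in independent sets, after which the slack splits across a $3$-sum by a dimension count.
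\end{abstract}

\maketitle

\section{Introduction}

An \emph{extended formulation} of a polytope $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. The least number of inequalities in such a system is the \emph{extension complexity} $\xc(P)$. We study this parameter for the \emph{independence polytope} $P(M) \subseteq \R^{E(M)}$ of a matroid $M$, whose vertices are the characteristic vectors of the independent sets. We take $M$ to be \emph{regular}, that is, representable over all fields. Our matroid terminology follows~\cite{Oxley}.

For graphic and cographic matroids on $n$ elements, the spanning tree formulations of Wong~\cite{Wong} and Martin~\cite{Martin} give $\xc(P(M)) = O(n^2)$. Aprile and Fiorini~\cite{AF} showed that $\xc(P(M)) = O(n^6)$ for all regular matroids. They classify the bases and connected flats of a $3$-sum, build a decomposition tree, normalize its cographic nodes by uncrossing cuts, and design two variants of Wong's flow formulation in which triangles have doubled coordinates. Aprile~\cite{Aprile26} found a simpler way to assemble these formulations and lowered the bound to $O(rn)$, where $r$ is the rank. His proof takes from~\cite{AF} the classification of flats, the normalized tree and both flow formulations. Here we obtain the same bound without any of these.

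\begin{theorem}[main theorem] \label{thm:main}
There is a constant $c_0$ such that every regular matroid $M$ with $n$ elements and rank $r$ satisfies $\xc(P(M)) \leq c_0 \cdot rn$. In particular, $\xc(P(M)) \leq c_0 \cdot n^6$.
\end{theorem}

We use three classical results. Those of Edmonds and Yannakakis are recalled in Section~\ref{sec:main}. The third is Seymour's theorem, of which we need only the plain one-step form. (Sums are defined in Section~\ref{sec:decomp}. All that matters about $R_{10}$ is that it has rank $5$.)

\begin{theorem}[Seymour~\cite{Seymour}] \label{thm:seymour}
A regular matroid that is not graphic, not cographic and not isomorphic to $R_{10}$ is a $1$-, $2$- or $3$-sum of two regular matroids.
\end{theorem}

Our induction runs over objects slightly more general than matroids. All vector spaces are finite-dimensional over $\F_2$. An \emph{arrangement} $\A$ is a nonempty family of subspaces of a vector space, each of dimension at most $2$, that is closed under taking subspaces. We write $\spn{\mathcal X}$ for the sum of a family $\mathcal X$ of subspaces, and let $\rk(\A) := \dim \spn{\A}$. The nonzero vectors lying in members of $\A$ form a simple binary matroid $M(\A)$, and the two-dimensional members of $\A$ single out some of its triangles. We call $\A$ \emph{regular} if $M(\A)$ is regular.

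A \emph{flat} of $\A$ is a subspace $U$ that is a sum of members of $\A$. A \emph{packing} of $\A$ is a subfamily $\W \subseteq \A$ whose sum is direct. The \emph{slack}
$$
\sigma(U,\W) := \dim U - \sum_{W \in \W} \dim (U \cap W)
$$
is nonnegative, because the subspaces $U \cap W$ form a direct sum inside $U$. Let $\rho(\A)$ be the nonnegative rank of the matrix of slacks, which has a row for each flat and a column for each packing. If no member has dimension $2$, this matrix just records the slacks of the rank inequalities of $P(M(\A))$.

Arrangements $\A_1$, $\A_2$ in the same space are \emph{compatible} if $\spn{\A_1} \cap \spn{\A_2}$ is a member of both. An arrangement $\A$ is \emph{basic} if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\rk(\A) \leq 5$;
\item $M(\A)$ is graphic;
\item $M(\A)$ is the cographic matroid of a connected graph $G$, and each of its triangles consists of the edges at some vertex of degree $3$ in $G$.
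\end{enumerate}
Graphs may have parallel edges and loops, and a loop adds $2$ to the degree. Theorem~\ref{thm:main} rests on three lemmas.

\begin{lemma} \label{lem:split}
If a regular arrangement $\A$ is not basic, then there are compatible regular arrangements $\A_1$, $\A_2$ such that $\A \subseteq \A_1 \cup \A_2$, both $\spn{\A_1}$ and $\spn{\A_2}$ are proper subspaces of $\spn{\A}$, and $|\A_1| + |\A_2| \leq |\A| + 10$.
\end{lemma}

\begin{lemma} \label{lem:glue}
If $\A_1$ and $\A_2$ are compatible arrangements, then $\rho(\A_1 \cup \A_2) \leq \rho(\A_1) + 5 \rho(\A_2)$.
\end{lemma}

\begin{lemma} \label{lem:basic}
There is a constant $c_1$ such that $\rho(\A) \leq c_1 \cdot \rk(\A) \, |\A|$ for every basic arrangement $\A$.
\end{lemma}

The point of passing to arrangements is the coefficient $1$ in front of $\rho(\A_1)$. For extension complexity itself, the corresponding bound is $\xc(P(M_1 \oplus_3 M_2)) \leq 2\xc(P(M_1)) + 3\xc(P(M_2))$, see~\cite[Theorem~5]{Aprile26}, and much of the work in~\cite{AF,Aprile26} goes into getting around the factor $2$. A second benefit is that the triangles in an arrangement may overlap, so nothing ever has to be uncrossed.

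Several ideas come from earlier work. Treating the two sides of a sum asymmetrically, and reducing cographic triangles to vertices of degree $3$, are due to Aprile and Fiorini~\cite{AF}. The subspace $K$ in Section~\ref{sec:glue} is what Aprile~\cite{Aprile26} calls a state. The order of gluing in Section~\ref{sec:main}, in which the expensive side is always a single basic piece, also appears in~\cite{Aprile26}. Lemma~\ref{lem:forest} adapts the protocol of Faenza, Fiorini, Grappe and Tiwary~\cite{FFGT} for Martin's formulation; see~\cite{Aprile22} for another extension of that protocol. Finally, the inequalities $\sigma \geq 0$ are those of Vande Vate's fractional matroid matchings~\cite{VandeVate}. Our contribution is to use their slack matrix as the object of the induction.

The paper is organized as follows. Section~\ref{sec:decomp} proves Lemma~\ref{lem:split}, and Section~\ref{sec:main} derives Theorem~\ref{thm:main} from the three lemmas. Section~\ref{sec:glue} proves Lemma~\ref{lem:glue}. The graphic and cographic cases of Lemma~\ref{lem:basic} are treated in Sections~\ref{sec:graphic} and~\ref{sec:cographic}. We close with some remarks in Section~\ref{sec:discussion}.

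\section{Decompositions} \label{sec:decomp}

This section restates Seymour's theorem in terms of vectors and deduces Lemma~\ref{lem:split}.

\subsection{Sums and cuts}

The \emph{cycles} of a binary matroid are the sets of elements that sum to zero in a binary representation. They depend only on the matroid, so any two binary representations differ by a linear isomorphism between their spans.

Let $M_1$, $M_2$ be binary matroids and let $T := E(M_1) \cap E(M_2)$. Suppose that $T$ is empty, or is a single element that is a loop of neither matroid, or is a \emph{triangle} (a $3$-element circuit) of both. Suppose also that, for $i = 1,2$, the set $T$ contains no cocircuit of $M_i$ and $|E(M_i) \setminus T| > |T|$. The \emph{$1$-, $2$- or $3$-sum} of $M_1$ and $M_2$, respectively, is the binary matroid on $(E(M_1) \cup E(M_2)) \setminus T$ whose cycles are the sets $(C_1 \cup C_2) \setminus T$, where $C_i$ is a cycle of $M_i$ and $C_1 \cap T = C_2 \cap T$.

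Let $G$ be a connected graph. The circuits of the cographic matroid $M^*(G)$ are the cuts of $G$ with two connected sides, and its rank function is
\begin{equation} \label{eq:corank}
\rk(F) = |F| - \kappa(G - F) + 1\,,
\end{equation}
where $\kappa$ counts components. If $M^*(G)$ is simple and $G$ has at least two vertices, then every cut has at least three edges, so all degrees are at least $3$.

\subsection{Splitting an arrangement}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $M := M(\A)$, $E := E(M)$ and $S := \spn{\A}$. We first find sets $E_1, E_2 \subseteq S \setminus \{0\}$, with spans $S_1$, $S_2$ and $L := S_1 \cap S_2$, such that
\begin{enumerate}[label=(\roman*)]
\item $E \subseteq E_1 \cup E_2$, and each $E_i$ represents a regular matroid;
\item $\dim L \leq 2$ and $L \setminus \{0\} \subseteq E_1 \cap E_2$;
\item $S_1 \neq L$ and $S_2 \neq L$.
\end{enumerate}

Suppose that $M$ is not cographic. By Theorem~\ref{thm:seymour}, it is a sum of regular matroids $M_1$, $M_2$ along a set $T$. Represent $M_i$ by vectors spanning a space $S_i$. In each $S_i$, the elements of $T$ are the nonzero vectors of a subspace of dimension at most $2$. Identify these two subspaces, element by element, to form a space $S_1 + S_2$ in which $L = S_1 \cap S_2 = T \cup \{0\}$. For $X_i \subseteq E(M_i) \setminus T$, the set $X_1 \cup X_2$ sums to zero exactly when $X_1$ and $X_2$ have the same sum. A common sum lies in $L$, so it is the sum of a subset of $T$. Hence the subsets of $E$ that sum to zero are precisely the cycles of $M$. Also, $E(M_i) \setminus T$ spans $S_i$, since $T$ contains no cocircuit. We may therefore identify $S_1 + S_2$ with $S$ in such a way that each element of $E$ is represented by itself. Let $E_i$ be the set of nonzero vectors representing elements of $M_i$. Then (i) and (ii) hold. So does (iii), because $E(M_i) \setminus T \subseteq E$ consists of more than $|T|$ distinct nonzero vectors of $S_i$.

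Suppose now that $M = M^*(G)$, where we may take $G$ connected. As $\A$ is not basic, $G$ has a $3$-edge cut $T$ with connected sides $X_1$, $X_2$, neither of which is a single vertex of degree $3$. Let $E_i$ be the set of edges with an end in $X_i$. Then (i) holds and $E_1 \cap E_2 = T$. By~\eqref{eq:corank}, $\dim S_i = |E_i| - |X_i|$ and $\dim S = |E| - |V(G)| + 1$. Thus $\dim L = \dim S_1 + \dim S_2 - \dim S = 2$, so $L = T \cup \{0\}$ and (ii) holds. Counting degrees gives
$$
2 \dim S_i = 3 + \sum_{v \in X_i} (\deg v - 2) > 4\,,
$$
which is (iii).

In both cases, let $\A_i$ consist of the members of $\A$ contained in $S_i$ together with all subspaces of $L$. Since $L \subseteq \spn{\A_i} \subseteq S_i$, these arrangements are compatible, and $S_i \neq S$ by (iii). A vector space is never the union of two proper subspaces, so (i) gives $\A \subseteq \A_1 \cup \A_2$. By (i) and (ii), every element of $M(\A_i)$ lies in $E_i$, so $\A_i$ is regular. Finally, $L$ has at most five subspaces, and a member of $\A$ not contained in $L$ belongs to only one $\A_i$. Hence $|\A_1| + |\A_2| \leq |\A| + 10$.
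\end{proof}

\section{Proof of main theorem} \label{sec:main}

Here we derive Theorem~\ref{thm:main}, taking Lemmas~\ref{lem:glue} and~\ref{lem:basic} for granted.

The \emph{nonnegative rank} of a nonnegative matrix is the least number of nonnegative rank-one matrices that add up to it. It is subadditive when matrices are added or stacked. It does not grow when rows or columns are deleted or repeated, or when a sum of rows is appended. Yannakakis~\cite{Yannakakis} proved that if $P = \{x \mid Ax \leq b\}$ is a polytope of positive dimension with vertices $v_j$, then $\xc(P)$ is at most the nonnegative rank of the \emph{slack matrix} $(b_i - A_i v_j)_{i,j}$. Edmonds~\cite{Edmonds} proved that, for every matroid $M$,
\begin{equation} \label{eq:edmonds}
P(M) = \Big\{x \in \R^{E(M)} \;\Big|\; x \geq 0, \ \sum_{e \in F} x_e \leq \rk(F) \text{ for every flat } F \text{ of } M \Big\}\,.
\end{equation}

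\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w(\A) := |\A| + 10 \max\{\rk(\A) - 3, 0\}$. We claim that, for every regular arrangement $\A$ and every arrangement $\B$ compatible with $\A$,
\begin{equation} \label{eq:claim}
\rho(\B \cup \A) \leq \rho(\B) + 5c_1 \rk(\A) \, w(\A)\,.
\end{equation}
We use induction on $d := \rk(\A)$. If $\A$ is basic, then \eqref{eq:claim} follows from Lemmas~\ref{lem:glue} and~\ref{lem:basic}. Otherwise $d \geq 6$, and Lemma~\ref{lem:split} gives $\A_1$, $\A_2$ of ranks $d_1, d_2 \leq d - 1$ with $d_1 + d_2 \leq d + 2$. These inequalities imply $\max\{d_1 - 3, 0\} + \max\{d_2 - 3, 0\} \leq d - 4$, and so $w(\A_1) + w(\A_2) \leq w(\A)$.

The space $\spn{\B} \cap \spn{\A}$ is a member of $\A$, so by symmetry we may assume that it is a member of $\A_1$. It then equals $\spn{\B} \cap \spn{\A_1}$, and $\B$ is compatible with $\A_1$. Moreover,
$$
\spn{\B \cup \A_1} \cap \spn{\A} = (\spn{\B} \cap \spn{\A}) + \spn{\A_1} = \spn{\A_1}\,.
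$$
Hence $\spn{\B \cup \A_1} \cap \spn{\A_2} = \spn{\A_1} \cap \spn{\A_2}$, and $\B \cup \A_1$ is compatible with $\A_2$. Enlarging an arrangement only adds rows and columns to its matrix of slacks, so two applications of the induction hypothesis give
$$
\rho(\B \cup \A) \leq \rho(\B \cup \A_1 \cup \A_2) \leq \rho(\B \cup \A_1) + 5c_1 d \, w(\A_2) \leq \rho(\B) + 5c_1 d \, \big(w(\A_1) + w(\A_2)\big)\,.
$$
This proves~\eqref{eq:claim}.

Now let $M$ be regular, with $n$ elements and rank $r$. If $r = 0$, then $P(M)$ is a point and needs no inequality, so let $r \geq 1$. Represent $M$ by vectors $a_e \in \F_2^r$, and let $\A$ consist of the zero subspace and the subspaces $\F_2 a_e$. This arrangement is regular, and $w(\A) \leq n + 1 + 10r \leq 12n$. Applying~\eqref{eq:claim} with $\B$ containing only the zero subspace, we get $\rho(\A) \leq 60 c_1 rn$.

A flat $F$ of $M$ spans a flat $U$ of $\A$, an independent set $I$ gives the packing $\W = \{\F_2 a_e \mid e \in I\}$, and $\sigma(U,\W) = \rk(F) - |I \cap F|$. So the slack matrix of~\eqref{eq:edmonds}, with its $n$ further rows for $x \geq 0$, has nonnegative rank at most $\rho(\A) + n$. Therefore $\xc(P(M)) \leq (60c_1 + 1) \, rn$.
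\end{proof}

\section{An asymmetric bound for unions} \label{sec:glue}

We write each slack of $\A_1 \cup \A_2$ as a slack of $\A_1$ plus a slack of $\A_2$. The packing used on the first side does not depend on the flat, and the one used on the second side depends on it only through one of five possibilities.

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $S_i := \spn{\A_i}$ and $L := S_1 \cap S_2$. Every subspace of $L$ is a member of both arrangements.

Let $U$ be a flat of $\A_1 \cup \A_2$, and write $U = U_1' + U_2'$ with $U_i'$ a flat of $\A_i$. Put $U_0 := U \cap L$ and $U_i := U \cap S_i$ for $i = 1,2$. If $u_1 + u_2 \in S_1$ with $u_i \in U_i'$, then $u_2 \in U_0$. Thus $U_1 = U_1' + U_0$, and likewise $U_2 = U_2' + U_0$. So $U_i$ is a flat of $\A_i$, and
\begin{equation} \label{eq:modular}
\dim U = \dim U_1 + \dim U_2 - \dim U_0\,.
\end{equation}

Let $\W$ be a packing of $\A_1 \cup \A_2$. Put $\W_1 := \W \cap \A_1$, $\W_2 := \W \setminus \W_1$ and $K := L \cap \spn{\W_2}$. Choose a subspace $K'$, depending only on $U_0$ and $K$, with
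\begin{equation} \label{eq:complement}
U_0 = (U_0 \cap K) \oplus K'\,.
\end{equation}
Since $K \subseteq \spn{\W_2}$ meets $\spn{\W_1}$ trivially, $\W_1 \cup \{K\}$ is a packing of $\A_1$. Since $K' \cap \spn{\W_2} = K' \cap K = \{0\}$, the family $\W_2 \cup \{K'\}$ is a packing of $\A_2$. We have $U \cap W = U_i \cap W$ for $W \in \W_i$, and \eqref{eq:complement} gives $\dim(U_1 \cap K) + \dim(U_2 \cap K') = \dim U_0$. Together with~\eqref{eq:modular}, this shows that
\begin{equation} \label{eq:identity}
\sigma(U,\W) = \sigma(U_1, \W_1 \cup \{K\}) + \sigma(U_2, \W_2 \cup \{K'\})\,.
\end{equation}

View each term on the right as a matrix indexed by $(U,\W)$. In the first term, the flat depends only on $U$ and the packing only on $\W$, so its nonnegative rank is at most $\rho(\A_1)$. In the second term, the same is true once $U_0$ is fixed. As $L$ has at most five subspaces, the rows of this matrix fall into at most five blocks, each of nonnegative rank at most $\rho(\A_2)$.
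\end{proof}

\section{Basic arrangements: the graphic case} \label{sec:graphic}

We begin with a count in rooted forests, which will also settle the cographic case.

\subsection{Rooted forests}

For subgraphs $H$, $J$ of a graph, let
$$
\tau(H,J) := |V(H) \cap V(J)| - |E(H) \cap E(J)| - 1\,.
$$
We write $[\,\cdot\,]$ for the $0/1$ truth value of a statement.

\begin{lemma} \label{lem:forest}
Let $G$ be a graph without isolated vertices, and let $R \subseteq E(G)$. Let $H$ range over the subgraphs of $G$ that contain an edge of $R$, and let $J$ range over the forests in $G$ such that every edge of $G$ has an end in $V(J)$. Then the matrix $(\tau(H,J))$ is nonnegative and has nonnegative rank at most $4 \, |R| \, |E(G)|$.
\end{lemma}

\begin{proof}
Fix $e \in R$ and consider the rows $H$ containing $e$. For each $J$, choose an end $s$ of $e$ in $V(J)$. Root the component of $J$ containing $s$ at $s$, and root the other components arbitrarily. These choices do not depend on $H$. Sending each non-root vertex $v$ of $J$ to the edge $p(v)$ towards its parent is a bijection onto $E(J)$. Since $s \in V(H)$, and since $p(v) \in E(H)$ implies $v \in V(H)$,
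$$
\tau(H,J) = \sum_{v} [v \in V(H)] \cdot [v \text{ is a root, } v \neq s] + \sum_{(v,f)} [v \in V(H), \, f \notin E(H)] \cdot [p(v) = f]\,,
$$
where $v$ ranges over the vertices of $G$ and $f$ over the edges at $v$. There are at most $|V(G)| + 2|E(G)| \leq 4|E(G)|$ terms, each a nonnegative function of $H$ times a nonnegative function of $J$. Now stack these matrices over all $e \in R$.
\end{proof}

\subsection{Packings as forests}

\begin{proposition} \label{prop:graphic}
If $M(\A)$ is graphic and has rank $r \geq 1$, then $\rho(\A) \leq 24 \, r |\A|$.
\end{proposition}

\begin{proof}
Let $M(\A) = M(G)$ with $G$ connected, so that $|V(G)| = r + 1$. We may assume that each edge $uv$ is the vector $\mathbf{e}_u + \mathbf{e}_v \in \F_2^{V(G)}$. For nonempty $X \subseteq V(G)$, let $S_X$ be the space of even-weight vectors supported on $X$, which has dimension $|X| - 1$. Each nonzero member $W$ of $\A$ equals $S_{Y(W)}$, where $Y(W)$ is the vertex set of an edge or a triangle of $G$.

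Let $G'$ be the bipartite graph that joins each nonzero $W \in \A$ to the vertices in $Y(W)$. It has at most $3|\A|$ edges and no isolated vertices. Let $R$ consist of one edge of $G'$ at each vertex of $G$.

Given a packing $\W$, let $J$ be the subgraph of $G'$ induced by $V(G)$ and the nonzero members of $\W$. Every edge of $G'$ has an end in $V(J)$. Moreover $J$ is a forest, since a cycle $v_1, W_1, \ldots, v_k, W_k, v_{k+1} = v_1$ would give nonzero vectors $\mathbf{e}_{v_i} + \mathbf{e}_{v_{i+1}} \in W_i$ that sum to zero. Given a nonempty $X \subseteq V(G)$, let $H_X$ be the subgraph formed by all edges of $G'$ with an end in $X$. It contains an edge of $R$, and
$$
\tau(H_X,J) = |X| - 1 - \sum_{W} \big(|X \cap Y(W)| - 1\big) = \sigma(S_X,\W)\,,
$$
where the sum is over the nonzero $W \in \W$ for which $Y(W)$ meets $X$.

A flat $U$ is spanned by a set $F$ of edges. If $X_1, \ldots, X_k$ are the vertex sets of the components of $(V(G),F)$, then $U$ consists of the vectors with even weight on every $X_i$. Hence $U = \bigoplus_i S_{X_i}$ and $U \cap W = \bigoplus_i (S_{X_i} \cap W)$ for all $W \in \A$, so that $\sigma(U,\W) = \sum_i \tau(H_{X_i},J)$. Lemma~\ref{lem:forest} gives $\rho(\A) \leq 4 (r+1) \cdot 3|\A| \leq 24 \, r|\A|$.
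\end{proof}

\section{Basic arrangements: the cographic case} \label{sec:cographic}

This time the forest is found in the complement of the packing.

\begin{proposition} \label{prop:cographic}
If $\A$ is basic of type \textup{(c)} and has rank $r \geq 1$, then $\rho(\A) \leq 15 \, r |\A|$.
\end{proposition}

\begin{proof}
Let $G$ be as in (c), with $m \leq |\A|$ edges. Either $G$ has a single vertex, or all its degrees are at least $3$ and $|V(G)| \leq 2m/3$. In both cases $r = m - |V(G)| + 1 \geq m/3$.

Let $\W$ be a packing, and let $D$ be the set of edges lying in its members. For each two-dimensional member of $\W$, choose a vertex of degree $3$ whose edges are the nonzero vectors of that member. Let $Z$ be the set of chosen vertices. Distinct members share no edge, so no edge has both ends in $Z$. We have $\rk(D) = \sum_{W \in \W} \dim W = |D| - |Z|$, so $G - D$ has $|Z| + 1$ components by~\eqref{eq:corank}. The vertices of $Z$ are isolated in $G - D$, so the remaining component has vertex set $V(G) \setminus Z$. Let $J$ be a spanning tree of that component. Then every edge of $G$ has an end in $V(J)$.

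Let $U$ be a flat and let $F := U \cap E(G)$, so that $\dim U = \rk(F)$. For $W \in \W$, we have $\dim(U \cap W) = |F \cap W|$ unless $|F \cap W| = 3$, in which case the dimension is one less. This exception occurs once for each vertex of $Z$ that is isolated in $G - F$. Let $H_1, \ldots, H_k$ be the components of $G - F$ other than these isolated vertices of $Z$. By~\eqref{eq:corank},
$$
\sigma(U,\W) = |F \setminus D| - k + 1\,.
$$
The graphs $H_i$ together contain all vertices of $J$ and all edges outside $F$, so
$$
\sum_{i=1}^k \tau(H_i,J) = |V(J)| - |E(J) \setminus F| - k = |F \cap E(J)| - k + 1\,.
$$
Since $E(J)$ is disjoint from $D$, we conclude that
$$
\sigma(U,\W) = \sum_{e \in E(G)} [e \in F] \cdot [e \notin D \cup E(J)] + \sum_{i=1}^k \tau(H_i,J)\,.
$$
Here $F$ and the $H_i$ with at least one edge depend only on $U$, while $D$ and $J$ depend only on $\W$. An $H_i$ without edges is a single vertex of $J$ and contributes $0$. Lemma~\ref{lem:forest} with $R = E(G)$ now gives $\rho(\A) \leq m + 4m^2 \leq 5m^2 \leq 15 \, r |\A|$.
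\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If $\rk(\A) = 0$, then $\rho(\A) = 0$. If $1 \leq \rk(\A) \leq 5$, then $\rho(\A)$ is at most the number of flats, which is at most the number of subspaces of $\F_2^5$. Propositions~\ref{prop:graphic} and~\ref{prop:cographic} cover the remaining cases.
\end{proof}

\section{Discussion} \label{sec:discussion}

Identity~\eqref{eq:identity} shows where the difficulty with $3$-sums lies. Suppose that $K = L$ has dimension $2$. To stay among independent sets, one would have to replace $K$ by two of its vectors, say $a$ and $b$. The count is then off by one for the flats with $U_0 = \F_2(a+b)$. The formulations in~\cite{AF,Aprile26} serve these flats with a second copy of the triangle. Keeping $K$ as a single member of the packing makes that copy unnecessary.

As observed in~\cite{Aprile26}, a lower bound of Pelleriti and Pokutta for spanning trees of complete graphs shows that $O(rn)$ is tight in the worst case, up to polylogarithmic factors. We have not tried to optimize $c_0$. Also, our formulation comes from a factorization of the slack matrix, whereas those of~\cite{AF,Aprile26} are given directly as linear systems.

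Theorem~\ref{thm:seymour} is invoked once, in the proof of Lemma~\ref{lem:split}. We do not know how to get a polynomial bound from a totally unimodular representation alone, a problem already mentioned in~\cite{AF}.

\end{document}
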